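\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\op}{l_{2}\to l_{2}}
\newcommand{\col}{l_{1}\to l_{2}}

\begin{document}

\title[A Short Proof of a Uniform Hanson-Wright Inequality]{A Short Proof of the Uniform Hanson-Wright Deviation Inequality for $\alpha$-Subexponential Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{$\alpha$-subexponential random variable, generic chaining, uniform Hanson-Wright inequality, restricted isometry property}

\begin{abstract}
We give a short, self-contained proof of the uniform Hanson-Wright type deviation inequality of Dai and Su for vectors with independent centered $\alpha$-subexponential entries, $0<\alpha\le 1$. It rests on one observation: the difference of two independent copies of the vector remains symmetric and $\alpha$-subexponential when we condition on a noisy version of their sum. This reduces each increment of the quadratic process to a linear form, and one union bound along a chain finishes the proof. One matrix norm in the original statement has to be transposed, as the original proof also requires; we show that the inequality is false otherwise. We end with an application to partial random circulant matrices.
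\end{abstract}

\maketitle

\section{Introduction and Main Result}

Let $\xi=(\xi_{1},\dots,\xi_{n})^{\top}$ have independent centered entries. For a fixed $m\times n$ matrix $A$, consider the centered quadratic form
\[
Y_{A}:=\Vert A\xi\Vert_{2}^{2}-\E\Vert A\xi\Vert_{2}^{2}.
\]
We measure the tails of the entries by
\[
\Vert \xi_{i}\Vert_{\Psi_{\alpha}}:=\inf\big\{K>0:\ \E\exp(|\xi_{i}|^{\alpha}/K^{\alpha})\le 2\big\},\qquad L:=\max_{i}\Vert\xi_{i}\Vert_{\Psi_{\alpha}},
\]
and call them $\alpha$-subexponential if $L<\infty$. For $\alpha=2$, the Hanson-Wright inequality (see \cite{RV}) gives, for $t\ge0$,
\begin{equation}\label{Eq_HW}
\Prob\{|Y_{A}|>C(\alpha)L^{2}t\}\le 2\exp\Big(-\min\Big\{\Big(\frac{t}{\Vert A^{\top}A\Vert_{F}}\Big)^{2},\Big(\frac{t}{\Vert A\Vert_{\op}^{2}}\Big)^{\alpha/2}\Big\}\Big).
\end{equation}
G\"otze, Sambale and Sinulis \cite{GSS} obtained this bound for $0<\alpha\le1$.

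Many applications require control of $Y_{A}$ over a whole family $\mathcal{A}$ of matrices. Concentration of suprema of quadratic forms around their mean was studied by Talagrand \cite{Tal96} and by Klochkov and Zhivotovskiy \cite{KZ}. Our subject is deviation inequalities, which bound the supremum in terms of the geometry of $\mathcal{A}$.

To state them, write $\Vert A\Vert_{\col}=\Vert A^{\top}\Vert_{l_{2}\to l_{\infty}}$ for the largest Euclidean norm of a column of $A$, and put
\begin{gather*}
M_{F}=\sup_{A\in\mathcal{A}}\Vert A\Vert_{F},\qquad M=\sup_{A\in\mathcal{A}}\Vert A\Vert_{\op},\qquad H=\sup_{A\in\mathcal{A}}\Vert A^{\top}A\Vert_{F},\\
\Gamma=\gamma_{2}(\mathcal{A},\Vert\cdot\Vert_{\op})+\gamma_{\alpha}(\mathcal{A},\Vert\cdot\Vert_{\col}),\\
U_{1}=\Gamma(\Gamma+M_{F}),\qquad U_{2}=M\Gamma+H,\qquad U_{3}=\Gamma\sup_{A\in\mathcal{A}}\Vert A\Vert_{\col}.
\end{gather*}
Talagrand's functionals $\gamma_{2},\gamma_{\alpha}$ are recalled in \eqref{Eq_gamma}.

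Krahmer, Mendelson and Rauhut \cite{KMR} proved a deviation inequality for subgaussian entries, and Dirksen \cite[Theorem 6.5]{Dirksen} sharpened it and simplified its proof. Dai, Su, Ulyanov and Wang \cite{DSUW} treated $1\le\alpha\le2$. For $0<\alpha\le1$, the main theorem of Dai and Su \cite[Theorem 1.1]{DS} is the bound
\begin{equation}\label{Eq_DS}
\begin{split}
&\Prob\Big\{\sup_{A\in\mathcal{A}}|Y_{A}|>C(\alpha)L^{2}(U_{1}+t)\Big\}\\
&\qquad\le C_{1}(\alpha)\exp\Big(-\min\Big\{\Big(\frac{t}{U_{2}}\Big)^{2},\Big(\frac{t}{U_{3}}\Big)^{\alpha},\Big(\frac{t}{M^{2}}\Big)^{\alpha/2}\Big\}\Big),
\end{split}
\end{equation}
once a missing transpose is restored (see Remark \ref{Rem_main}). We prove it in the following form.

\begin{mytheo}\label{Theo_main}
Let $0<\alpha\le1$, let $\xi$ have independent centered $\alpha$-subexponential entries, and let $\mathcal{A}$ be any nonempty set of real $m\times n$ matrices. For every $t\ge0$,
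\[
\Prob\Big\{\sup_{A\in\mathcal{A}}|Y_{A}|>C(\alpha)L^{2}(U_{1}+t)\Big\}\le e\cdot\exp\Big(-\min\Big\{\Big(\frac{t}{H}\Big)^{2},\Big(\frac{t}{M^{2}}\Big)^{\alpha/2}\Big\}\Big).
\]
\end{mytheo}

\begin{myrem}\label{Rem_main}
(i) Theorem \ref{Theo_main} contains \eqref{Eq_DS}, because $H\le U_{2}$ and a further term in the minimum can only increase the right-hand side.

(ii) In \cite{DS}, $\Gamma$ and $U_{3}$ are printed with $\Vert A\Vert_{l_{2}\to l_{\infty}}$, the largest norm of a \emph{row}. The proof there uses this quantity as a constant $K$ for which $\Vert A^{\top}y\Vert_{\infty}\le K\Vert y\Vert_{2}$, and the best such constant is the largest norm of a \emph{column}. Thus \eqref{Eq_DS} is the statement that the argument of \cite{DS} establishes. For symmetric matrices the two versions coincide.

(iii) For general matrices the row version is false. Let $\mathcal{A}=\{A_{1},\dots,A_{n}\}$, where $A_{i}$ is the $n\times n$ matrix with entries $n^{-1/2}$ in column $i$ and zeros elsewhere. Then $\Vert A_{i}\xi\Vert_{2}^{2}=\xi_{i}^{2}$, $M_{F}=M=H=1$, and all rows have norm $n^{-1/2}$. An $n$-point space of diameter $\Delta$ has $\gamma_{\beta}\lesssim_{\beta}\Delta\log^{1/\beta}n$, so the row version has $U_{1}\lesssim_{\alpha}\log n$ and $U_{2},U_{3}\lesssim_{\alpha}\sqrt{\log n}$. Take symmetric $\xi_{i}$ with $\Prob\{|\xi_{i}|>x\}=e^{-x^{\alpha}}$, and $t=\log n$. We would obtain $\max_{i}\xi_{i}^{2}\lesssim_{\alpha}\log n$ with probability tending to one. However, $2/\alpha>1$ and
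\[
\Prob\big\{\max_{i}\xi_{i}^{2}\le(\tfrac12\log n)^{2/\alpha}\big\}=(1-n^{-1/2})^{n}\to0.
\]
\end{myrem}

The only earlier proof of \eqref{Eq_DS} that we know is the one in \cite{DS}. It applies chaining to a decoupled Weibull chaos and imports four results: a decoupling inequality for suprema \cite{DSUW}, moment estimates for chaoses with log-convex tails \cite{KL}, the comparison of weak and strong moments \cite{LS}, and the equivalence of two definitions of $\gamma_{\alpha}$ \cite{Tal01}. The third could be avoided by solving a quadratic inequality in $L_{p}$, in the manner of \cite{Dirksen}, but the others would remain.

Our proof uses none of the four. It also needs no contraction principle and no separate treatment of the diagonal. We write $\xi\xi^{\top}-\E\xi\xi^{\top}=\E[uv^{\top}\mid\xi]$, where $u$ is the difference of $\xi$ and an independent copy, and $v$ is their sum plus independent noise. Thanks to the noise, $u$ is uniformly $\alpha$-subexponential given $v$. The Cauchy-Schwarz inequality then bounds each increment $Y_{A}-Y_{B}$ through a linear form in $u$, so that we can chain the process $(Y_{A})$ itself. The single-matrix bound \eqref{Eq_HW} is not assumed; it comes from the same identity.

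Several ingredients are borrowed. Passing to the sum and the difference of two copies is the classical way to decouple a Gaussian quadratic form (for Gaussian decoupling, see \cite{AG}). The likelihood ratio bound for the noise is the one behind the Laplace mechanism in differential privacy \cite{DMNS}. The chaining is Talagrand's; starting it at level $\log_{2}p$ and closing it with a quadratic inequality follows \cite{KMR,Dirksen}. Deriving uniform bounds for Euclidean norms from a two-point estimate is the strategy of \cite{LMPV} and, for $\alpha$-subexponential matrices acting on a set of vectors, of \cite{DHUW}. What we believe to be new is Lemma \ref{Lem_noise} and its use in Proposition \ref{Prop_increment}.

Section 2 contains two lemmas, and Section 3 deduces Theorem \ref{Theo_main} from them. Section 4 shows that the column norm is well suited to the application to circulant matrices considered in \cite{DS}.

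\section{Preliminaries}

\subsection{Notations}
From now on $0<\alpha\le1$, so that $|x+y|^{\alpha}\le|x|^{\alpha}+|y|^{\alpha}$. The symbol $C(\alpha)$ stands for a constant depending only on $\alpha$, which may change from line to line, and $f\lesssim_{\alpha}g$ means $f\le C(\alpha)g$. We write $\Vert X\Vert_{L_{p}}=(\E|X|^{p})^{1/p}$. The Frobenius and spectral norms are $\Vert\cdot\Vert_{F}$ and $\Vert\cdot\Vert_{\op}$. For $p\ge1$ we also use the matrix norm
\[
\rho_{p}(D):=\sqrt{p}\,\Vert D\Vert_{\op}+p^{1/\alpha}\Vert D\Vert_{\col}.
\]
It increases with $p$, and $\rho_{8p}\le8^{1/\alpha}\rho_{p}$.

For a metric space $(T,d)$ and $\beta>0$,
\begin{equation}\label{Eq_gamma}
\gamma_{\beta}(T,d)=\inf_{(T_{r})}\sup_{x\in T}\sum_{r\ge0}2^{r/\beta}d(x,T_{r}).
\end{equation}
Here $(T_{r})$ ranges over the admissible sequences, that is, $T_{r}\subset T$, $|T_{0}|=1$ and $|T_{r}|\le2^{2^{r}}$.

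\subsection{Tails and Moments}
We pass from moments to tails by Markov's inequality,
\begin{equation}\label{Eq_Markov}
\Prob\{|X|>e\Vert X\Vert_{L_{q}}\}\le e^{-q}.
\end{equation}
The following bound for linear forms is well known (see \cite{HMO,KL}). We include a direct proof.

\begin{mylem}\label{Lem_linear}
Suppose that $\eta$ has independent centered entries with $\Vert\eta_{i}\Vert_{\Psi_{\alpha}}\le K$. For all $a\in\mathbb{R}^{n}$ and $p\ge2$,
\[
\Vert\langle a,\eta\rangle\Vert_{L_{p}}\lesssim_{\alpha}K\big(\sqrt{p}\,\Vert a\Vert_{2}+p^{1/\alpha}\Vert a\Vert_{\infty}\big).
\]
\end{mylem}

\begin{proof}
We may assume that $K=1$, $a\ne0$ and $p$ is an even integer. Put $\beta=1/\alpha-1\ge0$ and $b=2e\alpha^{-1/\alpha}$. The inequalities $x^{k/\alpha}\le(k/\alpha)^{k/\alpha}e^{x}$ and $k!\ge(k/e)^{k}$ give $\E|\eta_{i}|^{k}/k!\le(bk^{\beta})^{k}$. Rescale $a$ so that $\sqrt{p}\Vert a\Vert_{2}+p^{1/\alpha}\Vert a\Vert_{\infty}=p/(2b)$. Then $\Vert a\Vert_{2}^{2}\le p$, and $b|a_{i}|k^{\beta}\le1/2$ for $k\le p$. Hence
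\[
\sum_{k=2}^{p}\frac{\E|a_{i}\eta_{i}|^{k}}{k!}\le b^{2}a_{i}^{2}\sum_{k\ge2}k^{2\beta}2^{2-k}=C(\alpha)a_{i}^{2}.
\]
Since $\E\eta_{i}=0$, the multinomial formula yields
\[
\E\langle a,\eta\rangle^{p}\le p!\prod_{i}\big(1+C(\alpha)a_{i}^{2}\big)\le p^{p}e^{C(\alpha)p}.
\]
So $\Vert\langle a,\eta\rangle\Vert_{L_{p}}\lesssim_{\alpha}p$, which is the claim under our normalization.
\end{proof}

\subsection{Decoupling by Adding Noise}
By homogeneity, we assume until the end of Section 3 that $\Vert\xi_{i}\Vert_{\Psi_{\alpha}}\le1$, that is, $\E e^{|\xi_{i}|^{\alpha}}\le2$ for all $i$. In particular, $\E\Vert A\xi\Vert_{2}^{2}\lesssim_{\alpha}\Vert A\Vert_{F}^{2}$.

Let $\tilde{\xi}$ be a copy of $\xi$, and let $\zeta$ have i.i.d.\ entries with density $f(x)=c(\alpha)e^{-|x|^{\alpha}/2}$, the vectors $\xi,\tilde{\xi},\zeta$ being independent. Define
\[
u=\xi-\tilde{\xi},\qquad v=\xi+\tilde{\xi}+\zeta.
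\]
The entries of $v$ are independent and centered. They satisfy $\E e^{|v_{i}|^{\alpha}/4}\le4\cdot2^{1/\alpha}$, so $\Vert v_{i}\Vert_{\Psi_{\alpha}}\lesssim_{\alpha}1$ by Jensen's inequality. Without $\zeta$, a large value of $v_{i}$ could force $|u_{i}|$ to be large. With it, any value of $v_{i}$ can be explained by the noise and says little about $u_{i}$.

\begin{mylem}\label{Lem_noise}
(i) For every $n\times n$ matrix $W$,
\[
\xi^{\top}W\xi-\E\,\xi^{\top}W\xi=\E[u^{\top}Wv\mid\xi].
\]
(ii) Conditionally on $v$, the entries of $u$ are independent and symmetric, with $\Psi_{\alpha}$-norms at most $6^{1/\alpha}$. Consequently, for every random vector $a$ that is a function of $v$, and every $p\ge2$,
\begin{equation}\label{Eq_conditional}
\Vert\langle a,u\rangle\Vert_{L_{p}}\lesssim_{\alpha}\sqrt{p}\,\big\Vert\Vert a\Vert_{2}\big\Vert_{L_{p}}+p^{1/\alpha}\big\Vert\Vert a\Vert_{\infty}\big\Vert_{L_{p}}.
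\end{equation}
\end{mylem}

\begin{proof}
(i) Expand $(\xi-\tilde{\xi})^{\top}W(\xi+\tilde{\xi}+\zeta)$. Given $\xi$, all terms other than $\xi^{\top}W\xi$ and $-\tilde{\xi}^{\top}W\tilde{\xi}$ have mean zero.

(ii) By Bayes' formula, given $v=y$ the pairs $(\xi_{i},\tilde{\xi}_{i})$ are independent, and the law of the $i$-th pair is its original law reweighted by $w_{i}/\E w_{i}$, where
\[
w_{i}=f(y_{i}-\xi_{i}-\tilde{\xi}_{i})/f(y_{i}).
\]
Exchanging $\xi_{i}$ and $\tilde{\xi}_{i}$ preserves $w_{i}$ and changes the sign of $u_{i}$, so $u_{i}$ is conditionally symmetric. Put $\tau_{i}=(|\xi_{i}|^{\alpha}+|\tilde{\xi}_{i}|^{\alpha})/2$. Subadditivity of $|x|^{\alpha}$ gives $e^{-\tau_{i}}\le w_{i}\le e^{\tau_{i}}$ and $|u_{i}|^{\alpha}/2\le\tau_{i}$. Also $\E e^{2\tau_{i}}\le4$, whence $\E e^{-\tau_{i}}\ge1/2$ by Jensen's inequality. Therefore, for every $y$,
\[
\E\big[e^{|u_{i}|^{\alpha}/2}\mid v=y\big]\le\frac{\E e^{2\tau_{i}}}{\E e^{-\tau_{i}}}\le8,
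\]
and so $\E[e^{|u_{i}|^{\alpha}/6}\mid v=y]\le2$. To get \eqref{Eq_conditional}, apply Lemma \ref{Lem_linear} given $v$ and then take the $L_{p}$ norm in $v$.
\end{proof}

\section{Proof for Theorem \ref{Theo_main}}

Chaining requires a bound on the links of a chain and a bound on its starting point. Lemma \ref{Lem_noise} provides both.

\begin{myprop}\label{Prop_increment}
For any two $m\times n$ matrices $A,B$ there is a random variable $R_{A,B}\ge0$ such that, almost surely,
\[
|Y_{A}-Y_{B}|\le R_{A,B}\big(\Vert(A+B)\xi\Vert_{2}+\Vert A+B\Vert_{F}\big),
\]
and $\Vert R_{A,B}\Vert_{L_{p}}\lesssim_{\alpha}\rho_{p}(A-B)$ for all $p\ge2$.
\end{myprop}

\begin{proof}
Let $D=A-B$, $S=A+B$ and $a=D^{\top}Sv/\Vert Sv\Vert_{2}$, with $a=0$ if $Sv=0$. Then $\Vert a\Vert_{2}\le\Vert D\Vert_{\op}$ and $\Vert a\Vert_{\infty}\le\Vert D\Vert_{\col}$. Since $\Vert A\xi\Vert_{2}^{2}-\Vert B\xi\Vert_{2}^{2}=\xi^{\top}D^{\top}S\xi$, Lemma \ref{Lem_noise}(i) and the Cauchy-Schwarz inequality give
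\[
|Y_{A}-Y_{B}|=\big|\E\big[\langle a,u\rangle\Vert Sv\Vert_{2}\mid\xi\big]\big|\le\E\big[\langle a,u\rangle^{2}\mid\xi\big]^{1/2}\,\E\big[\Vert Sv\Vert_{2}^{2}\mid\xi\big]^{1/2}.
\]
Here
\[
\E\big[\Vert Sv\Vert_{2}^{2}\mid\xi\big]=\Vert S\xi\Vert_{2}^{2}+\E\Vert S(\tilde{\xi}+\zeta)\Vert_{2}^{2}\lesssim_{\alpha}\Vert S\xi\Vert_{2}^{2}+\Vert S\Vert_{F}^{2}.
\]
Thus we can take $R_{A,B}=C(\alpha)\E[\langle a,u\rangle^{2}\mid\xi]^{1/2}$. By Jensen's inequality and \eqref{Eq_conditional}, $\Vert R_{A,B}\Vert_{L_{p}}\lesssim_{\alpha}\Vert\langle a,u\rangle\Vert_{L_{p}}\lesssim_{\alpha}\rho_{p}(D)$.
\end{proof}

The next statement is the moment form of \eqref{Eq_HW}, due to \cite{GSS}. We prove it only to keep the argument self-contained.

\begin{myprop}\label{Prop_single}
For every $m\times n$ matrix $A$ and $p\ge2$,
\[
\Vert Y_{A}\Vert_{L_{p}}\lesssim_{\alpha}\sqrt{p}\,\Vert A^{\top}A\Vert_{F}+p^{2/\alpha}\Vert A\Vert_{\op}^{2}.
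\]
\end{myprop}

\begin{proof}
Let $W=A^{\top}A$. By Lemma \ref{Lem_noise} and Jensen's inequality,
\begin{equation}\label{Eq_single}
\Vert Y_{A}\Vert_{L_{p}}\le\Vert\langle Wv,u\rangle\Vert_{L_{p}}\lesssim_{\alpha}\sqrt{p}\,\big\Vert\Vert Wv\Vert_{2}\big\Vert_{L_{p}}+p^{1/\alpha}\big\Vert\Vert Wv\Vert_{\infty}\big\Vert_{L_{p}}.
\end{equation}
Proposition \ref{Prop_increment} for the pair $(W,0)$ gives
\[
\Vert W\xi\Vert_{2}^{2}\le C(\alpha)\Vert W\Vert_{F}^{2}+R_{W,0}(\Vert W\xi\Vert_{2}+\Vert W\Vert_{F}),
\]
so $\Vert W\xi\Vert_{2}\lesssim_{\alpha}\Vert W\Vert_{F}+R_{W,0}$. The vector $v/C(\alpha)$ satisfies the same assumptions as $\xi$, and this argument applied to it shows that
\[
\big\Vert\Vert Wv\Vert_{2}\big\Vert_{L_{p}}\lesssim_{\alpha}\Vert W\Vert_{F}+p^{1/\alpha}\Vert W\Vert_{\op}.
\]
As $1/2+1/\alpha\le2/\alpha$, this settles the first term in \eqref{Eq_single}. For the second, use $\Vert Wv\Vert_{\infty}\le\Vert Wv\Vert_{p}$ and apply Lemma \ref{Lem_linear} to each row $W_{i}$ of $W$:
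\begin{align*}
p^{1/\alpha}\big\Vert\Vert Wv\Vert_{\infty}\big\Vert_{L_{p}}&\lesssim_{\alpha}p^{2/\alpha}\Big(\sum_{i}\Vert W_{i}\Vert_{2}^{p}\Big)^{1/p}\\
&\le p^{4/(\alpha p)}\Vert W\Vert_{F}^{2/p}\big(p^{2/\alpha}\Vert W\Vert_{\op}\big)^{1-2/p}.
\end{align*}
Since $p^{1/p}\le2$, the last expression is at most $2^{4/\alpha}(\Vert W\Vert_{F}+p^{2/\alpha}\Vert W\Vert_{\op})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo_main}]
We may assume that $L=1$, $\Gamma<\infty$ and $\mathcal{A}\ne\{0\}$. Set $p=\min\{(t/H)^{2},(t/M^{2})^{\alpha/2}\}$, so that $\sqrt{p}H+p^{2/\alpha}M^{2}\le2t$. If $p<1$ there is nothing to prove. Otherwise, let $l\ge0$ be the integer with $2^{l}\le p<2^{l+1}$. The map $A\mapsto Y_{A}$ is continuous and $\mathcal{A}$ is separable, so it suffices to prove the bound for $Z=\max_{A\in\mathcal{F}}|Y_{A}|$, where $\mathcal{F}$ is an arbitrary finite subset of $\mathcal{A}$.

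\emph{The chains.} Let $d,d'$ be the distances given by $\Vert\cdot\Vert_{\op}$ and $\Vert\cdot\Vert_{\col}$. Choose admissible sequences $(T_{r})$, $(T_{r}')$ in $\mathcal{A}$ such that, for all $A\in\mathcal{A}$,
\[
\sum_{r\ge0}\Delta_{r}(A)\le2\Gamma,\qquad\text{where }\Delta_{r}(A)=2^{r/2}d(A,T_{r})+2^{r/\alpha}d'(A,T_{r}').
\]
At level $r$, label each $A\in\mathcal{F}$ by a $d$-nearest point of $T_{r}$ and a $d'$-nearest point of $T_{r}'$. Among the elements of $\mathcal{F}$ with a given label, fix one that minimizes $\Delta_{r}$, and call it $\pi_{r}A$ for every $A$ with that label. Then $|\pi_{r}\mathcal{F}|\le2^{2^{r+1}}$, and the triangle inequality gives
\[
\rho_{2^{r}}(A-\pi_{r}A)\le\Delta_{r}(A)+\Delta_{r}(\pi_{r}A)\le2\Delta_{r}(A).
\]
Hence $\pi_{r}A=A$ for large $r$, as $\mathcal{F}$ is finite, and
\begin{equation}\label{Eq_length}
\sum_{r\ge0}\rho_{2^{r}}(\pi_{r+1}A-\pi_{r}A)\le8\Gamma.
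\end{equation}

\emph{The union bound.} Consider the event that, for all $A\in\mathcal{F}$ and $r\ge l$,
\begin{equation}\label{Eq_event}
|Y_{\pi_{l}A}|\le C(\alpha)t,\qquad R_{\pi_{r+1}A,\pi_{r}A}\le C(\alpha)\rho_{2^{r}}(\pi_{r+1}A-\pi_{r}A).
\end{equation}
Count the conditions of the first kind at level $r=l$. Then level $r$ contains at most $2\cdot2^{6\cdot2^{r}}\le e^{5\cdot2^{r}}$ distinct conditions. By Propositions \ref{Prop_increment} and \ref{Prop_single}, and \eqref{Eq_Markov} with $q=8\cdot2^{r}$, each of them fails with probability at most $e^{-8\cdot2^{r}}$ if $C(\alpha)$ is large enough. So \eqref{Eq_event} fails with probability at most
\[
\sum_{r\ge l}e^{-3\cdot2^{r}}\le e^{-2^{l+1}}\sum_{r\ge0}e^{-2^{r}}\le e^{-p}.
\]

\emph{Conclusion.} Every $B\in\mathcal{F}$ satisfies $\Vert B\xi\Vert_{2}\le\sqrt{Z}+C(\alpha)M_{F}$. On the event \eqref{Eq_event}, Proposition \ref{Prop_increment} and \eqref{Eq_length} therefore give
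\[
Z\le\max_{A\in\mathcal{F}}\Big(|Y_{\pi_{l}A}|+\sum_{r\ge l}|Y_{\pi_{r+1}A}-Y_{\pi_{r}A}|\Big)\le C(\alpha)\big(t+\Gamma\sqrt{Z}+\Gamma M_{F}\big).
\]
Since $C(\alpha)\Gamma\sqrt{Z}\le Z/2+C(\alpha)^{2}\Gamma^{2}/2$, we obtain $Z\lesssim_{\alpha}t+\Gamma^{2}+\Gamma M_{F}=U_{1}+t$ with probability at least $1-e^{-p}$.
\end{proof}

\section{Applications}

Index the coordinates by $\mathbb{Z}/n\mathbb{Z}$ and fix a set $\Omega$ of $m$ indices. The partial random circulant matrix generated by $\xi$ is
\[
\Phi=m^{-1/2}(\xi_{j-i})_{j\in\Omega,\ i\in\mathbb{Z}/n\mathbb{Z}}.
\]
For $1\le s\le n$, let $D_{s}$ be the set of vectors in the Euclidean unit ball with at most $s$ nonzero entries. The restricted isometry constant of $\Phi$ is
\[
\delta_{s}=\sup_{x\in D_{s}}\big|\Vert\Phi x\Vert_{2}^{2}-\Vert x\Vert_{2}^{2}\big|.
\]
Following the reduction in \cite{KMR}, Dai and Su \cite[Theorem 4.1]{DS} bound $\delta_{s}$ by $\delta$ when $m$ is at least of order $\delta^{-2}s^{2/\alpha}\log^{4/\alpha}n$. With the column norm, a volumetric estimate suffices, and it requires a smaller power of the logarithm.

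\begin{mytheo}\label{Theo_RIP}
Let $\xi$ be as in Theorem \ref{Theo_main}, with $\E\xi_{i}^{2}=1$ for all $i$, and let $0<\delta\le1$. If $m\ge C(\alpha,L)\delta^{-2}(s\log(en/s))^{2/\alpha}$, then
\[
\Prob\{\delta_{s}>\delta\}\le e\cdot\exp\Big(-c(\alpha,L)\min\Big\{\frac{\delta^{2}m}{s},\Big(\frac{\delta m}{s}\Big)^{\alpha/2}\Big\}\Big).
\]
\end{mytheo}

\begin{proof}
We have $\Phi x=V_{x}\xi$, where $V_{x}=m^{-1/2}(x_{j-i})_{j\in\Omega,\,i\in\mathbb{Z}/n\mathbb{Z}}$ is linear in $x$ and
\[
\Vert V_{x}\Vert_{F}=\Vert x\Vert_{2},\qquad\Vert V_{x}\Vert_{\op}\le\frac{\Vert x\Vert_{1}}{\sqrt{m}},\qquad\Vert V_{x}\Vert_{\col}\le\frac{\Vert x\Vert_{2}}{\sqrt{m}}.
\]
For $\mathcal{A}=\{V_{x}:x\in D_{s}\}$ it follows that $\delta_{s}=\sup_{A\in\mathcal{A}}|Y_{A}|$, $M_{F}=1$ and $H\le M\le\sqrt{s/m}$.

Put $k=s\log(en/s)\ge s$. For $0<\varepsilon\le1$, comparison of volumes gives an $\varepsilon$-net of $D_{s}$ with at most $\binom{n}{s}(3/\varepsilon)^{s}\le(3e/\varepsilon)^{k}$ points. Let $T_{r}=\{0\}$ if $2^{r}<8k$, and otherwise let $T_{r}$ be such a net with $\varepsilon=2^{-2^{r-1}/k}$. This sequence is admissible and shows that $\gamma_{\beta}(D_{s},\Vert\cdot\Vert_{2})\lesssim_{\beta}k^{1/\beta}$ for every $\beta>0$. Since $\Vert x-y\Vert_{1}\le\sqrt{2s}\Vert x-y\Vert_{2}$ on $D_{s}$,
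\[
\Gamma\lesssim_{\alpha}\frac{\sqrt{sk}+k^{1/\alpha}}{\sqrt{m}}\le\frac{2k^{1/\alpha}}{\sqrt{m}}.
\]
The assumption on $m$ thus ensures $C(\alpha)L^{2}U_{1}\le\delta/2$, where $C(\alpha)$ is the constant of Theorem \ref{Theo_main}. Apply that theorem with $t=\delta/(2C(\alpha)L^{2})$.
\end{proof}

\end{document}
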